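# A Sharp Discounting Threshold for Linear Last-Iterate Convergence in Solving Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward transformation (RT) framework solves an extensive-form game (EFG) through a sequence of perturbed regularized games. Its solvers RTDCFR$^+$ and RTPDCFR$^+$ multiply their regrets by $t^\alpha/(1+t^\alpha)$ at iteration $t$. For $\alpha>1$ these factors have a positive product, so one might expect them to affect only constants. We show that they change the last-iterate rate, with critical exponent $\alpha=3/2$.

For $1<\alpha<3/2$, take any perturbed regularized EFG whose equilibrium is strictly complementary and not pure. On an open set of initializations, the distance to equilibrium has spikes of exact order $t^{-\alpha/3}$, although the undiscounted algorithm converges linearly from the same set. This also happens from zero regrets on an open set of $3\times3$ games. For $\alpha>3/2$, or without discounting, almost every run that keeps the equilibrium support and has a non-degenerate limit converges linearly. All results hold with and without optimism.

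## 1. Introduction

Extensive-form games describe sequential interaction under hidden information. Large two-player zero-sum instances are usually solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Its fastest variants use clipping (Tammelin, 2014), prediction (Farina et al., 2021) and discounting (Brown & Sandholm, 2019; Xu et al., 2024). Their classical guarantees concern the average strategy.

The RT framework (Pérolat et al., 2021; Liu et al., 2023) obtains guarantees for the current strategy by perturbing and regularizing the game. Meng et al. (2025) proved that CFR$^+$ converges in the last iterate on every such game. Anonymous (2026), the starting point of this work, added prediction and discounting. The resulting algorithms use the factor $\lambda_t=t^\alpha/(1+t^\alpha)$, with exponents between $1.3$ and $3$ in the experiments. Neither paper gives a last-iterate rate.

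For all these exponents $\prod_t\lambda_t>0$. The weights of any two iterations then differ by a bounded factor, and the usual regret bounds change only by a constant. This raises a question: *can a finite total discount change the last-iterate rate, and if so, for which $\alpha$?*

It can, and the dividing value is $3/2$, the exponent that Brown & Sandholm (2019) recommended on empirical grounds. **Our contributions** are as follows.

1. For $1<\alpha<3/2$, we prove the exact rate $t^{-\alpha/3}$ on an open set of initializations, in every game with a strictly complementary, non-pure equilibrium (Theorem 5.1). This is slower than $t^{-1/2}$.
2. For limits of the kind that produce this behavior, no run is slower, and almost every run is either linear or has exactly this rate (Theorem 5.3).
3. When $\sum_{k>t}(1-\lambda_k)=o(t^{-1/2})$, we prove linear convergence for almost every non-degenerate run on the equilibrium support (Theorem 6.1). This covers the undiscounted algorithms, and $o$ cannot be replaced by $O$.
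4. The slow rate also occurs from the standard zero initialization, on an open set of games (Theorem 7.1).

## 2. Related Work

**Last-Iterate Convergence in Regularized EFGs.** Liu et al. (2023) prove linear rates for dilated mirror descent with small step sizes. The regret-matching analyses of Meng et al. (2025) and Anonymous (2026) bound the sum of squared errors. That sum is also finite for our slow runs, so it cannot detect them. We do not use Theorem 6.1 of Anonymous (2026). Its proof identifies $\lambda_t$ with an inverse step size, whereas the equivalent step size is $1/\prod_{k\le t}\lambda_k$.

**Linear Rates for Regret Matching.** Cai et al. (2025) obtain linear rates through smoothing and restarts. Li & Huang (2026a;b) study undiscounted scale-invariant variants in matrix games. They linearize on the equilibrium support and prove linear convergence when the limiting step size is strictly below a stability threshold. We use a linearization of the same kind. Our subject is runs whose limit lies *on* the threshold.

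**Edge of Stability.** Threshold oscillations and spikes are well documented for adaptive optimizers (Ma et al., 2020; Cohen et al., 2022). The term "self-stabilization" and the energy in Appendix B come from Damian et al. (2023), who study gradient descent over a finite horizon. We also borrow adiabatic invariance (Arnold, 1989), normal forms (Kuznetsov, 2004), and the weighted energy method for Emden–Fowler equations (Wong, 1975). The exponent $3/2$ is the endpoint case of the classical oscillation threshold for those equations.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $X\asymp Y$ when $X/Y$ lies between two positive constants.

### 3.1. Imperfect-Information Extensive-Form Games

The game is two-player zero-sum with perfect recall. An information set (infoset) $I$ has actions $A(I)$, and $C(I,a)$ is the set of the same player's next infosets after action $a$. A profile $\sigma$ assigns a distribution $\sigma_I$ to each infoset.

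Fix $0<\gamma<1/\max_I|A(I)|$. The perturbed profile is $\hat\sigma_I=(1-\gamma|A(I)|)\sigma_I+\gamma\mathbf 1$. Its sequence form is $\hat x(\sigma)=(\hat x_0,\hat x_1)$, and $\pi_I(\sigma)>0$ is the acting player's own probability of reaching $I$.

### 3.2. Discounted and Predictive CFR$^+$

Given sequence-form losses $\ell(\sigma)$, the counterfactual values and instantaneous regrets are
$$v_I(a)=-\ell(I,a)+\sum_{I'\in C(I,a)}\langle v_{I'},\hat\sigma_{I'}\rangle,\qquad m_I(\sigma)=v_I-\langle v_I,\sigma_I\rangle\mathbf 1 .$$
Write $m^t=m(\sigma^t)$. For $t\ge1$, all infosets update simultaneously:
$$\theta_I^t=[\lambda_t\hat\theta_I^{t-1}+\omega m_I^{t-1}]^+,\qquad \sigma_I^t=\frac{\theta_I^t}{\langle\theta_I^t,\mathbf 1\rangle},\qquad \hat\theta_I^t=[\lambda_t\hat\theta_I^{t-1}+m_I^t]^+. \tag{1}$$
Here $0/0$ is the uniform distribution. With the losses of Section 4, $\omega=0$ is RTDCFR$^+$ and $\omega=1$ is RTPDCFR$^+$. Setting $\lambda_t\equiv1$ gives RTCFR$^+$ and RTPCFR$^+$. Every statement below holds for both values of $\omega$ unless one is specified.

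The **state** is $\hat\theta^t\ge0$ if $\omega=0$, and $(\hat\theta^t,\sigma^t)$ if $\omega=1$. An initialization is a state at time $0$. The **cold start** instead sets $\hat\theta^0=m^0=0$.

We always assume that $\lambda_t=1-\epsilon_t\in(0,1]$ and $\sum_t\epsilon_t<\infty$. Put
$$\bar\epsilon_t=\sum_{k>t}\epsilon_k,\qquad \Lambda_{t,T}=\prod_{t<k\le T}\lambda_k .$$
Whenever $\alpha$ appears, $\lambda_t=t^\alpha/(1+t^\alpha)$.

## 4. Optimization Objective

**Perturbed Regularized EFGs.** Fix $\mu>0$ and a reference $r$. Player 0 minimizes, and player 1 maximizes,
$$F=\hat x_0^\top\boldsymbol A\hat x_1+\tfrac\mu2|\hat x_0-r_0|^2-\tfrac\mu2|\hat x_1-r_1|^2 .$$
The losses are $\ell_0=\nabla_{\hat x_0}F$ and $\ell_1=-\nabla_{\hat x_1}F$. Let $\sigma^*$ be the unique equilibrium, let $A_I^*$ be the support of $\sigma_I^*$, and put $\beta_I=(1-\gamma|A(I)|)\pi_I(\sigma^*)$. The error is $e_t=|\hat x(\sigma^t)-\hat x(\sigma^*)|$.

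We use three known facts (Meng et al., 2025; collected in Appendix D of Anonymous, 2026).

- **(F1)** $m_I(\sigma^*)\le0$, with equality on $A_I^*$.
- **(F2)** $\sum_I\beta_I\langle m_I(\sigma),\sigma_I^*\rangle\ge\mu|\hat x(\sigma)-\hat x(\sigma^*)|^2$.
- **(F3)** $|\hat x(\sigma)-\hat x(\sigma^*)|\asymp|\sigma-\sigma^*|$.

**Assumption 4.1.** The vector $m_I(\sigma^*)$ is strictly negative outside $A_I^*$ for every $I$, and $|A_I^*|\ge2$ for some $I$.

This assumption is in force throughout.

**The Equilibrium Face.** A state is *on the face* if every $\hat\theta_I$, and every $\sigma_I$ when $\omega=1$, has support exactly $A_I^*$. A **face run** stays on the face from some time on.

On the face, infosets with $|A_I^*|=1$ play $\sigma_I^*$ whatever the size of their regret, so we omit them from the coordinates. For the other infosets, define
$$s_I=\langle\hat\theta_I,\sigma_I^*\rangle,\qquad d_I=\frac{\hat\theta_I}{\langle\hat\theta_I,\mathbf 1\rangle}-\sigma_I^*,\qquad u_I=\sigma_I-\sigma_I^* .$$
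Let $y=d$ if $\omega=0$, and $y=(d,u)$ if $\omega=1$. The mass $s_I$ acts as an inverse step size.

**Lemma 4.2.** *(i) For small $y$, locally uniformly in $s>0$, iteration $t$ preserves the face. It maps $(y,s)$ to $\Phi(y,\lambda_ts)$, where*
$$\Phi(y,s)=\big(M(s)y+O(|y|^2),\ \ s+Q_s(y)+O(|y|^3)\big)$$
*is a rational map and $Q_s$ is quadratic.*

*(ii) On every face run, $\sum_te_t^2<\infty$ and $s^t$ has a limit $s^\infty$. If $s^\infty>0$, which always holds for $\omega=0$, then $\sum_t|y^t|^2<\infty$.*

**The Edge of Stability.** Let $\rho(s)$ be the spectral radius of $M(s)$. We call $s^*>0$ an **edge point** if $\rho(s^*)=1$. It is **simple** if, near $s^*$, there is an analytic function $\zeta(s)$, either real or nowhere real, such that:

- $\zeta(s)$ is a semisimple eigenvalue of $M(s)$, and $\zeta(s^*)^3\ne1$;
- all eigenvalues other than $\zeta(s)$ and $\overline{\zeta(s)}$ have modulus at most a constant below $1$.

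The stability margin is $\phi(s)=-2\log|\zeta(s)|$. A simple edge point is **self-stabilizing** if critical oscillations increase this margin. Precisely, the average over $k\ge0$ of $\langle\nabla\phi(s^*),Q_{s^*}(M(s^*)^ky)\rangle$ must be positive for every real $y\ne0$ in the eigenspace of $\zeta,\bar\zeta$.

A limit $s^\infty$ is **non-degenerate** if it is positive and is either a simple edge point or not an edge point. A family of face runs is **null** if, for each $t_0$, the time-$t_0$ states of its members that stay on the face from $t_0$ on have Lebesgue measure zero in the face. "Almost every" means outside a null family. A run converges **linearly** if $e_t=O(e^{-ct})$ for some $c>0$, with constants depending on the run.

## 5. Convergence Analysis below the Threshold

We say that a run obeys the **cube-root law** if
$$0<\limsup_{t\to\infty}t^{\alpha/3}e_t<\infty$$
and, for some $c>0$, also $e_t\le\exp(-ct^{\alpha/3})$ infinitely often.

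### 5.1. Discounting Destroys Linear Convergence

**Theorem 5.1.** *Let $1<\alpha<3/2$. In every perturbed regularized EFG satisfying Assumption 4.1, there is a nonempty open set of initializations from which (1) obeys the cube-root law. From the same initializations, the undiscounted algorithm converges linearly.*

These runs repeatedly reach very high accuracy and then lose it. The following intuition explains both exponents. The proof is in Appendix B.

*Remark 5.2.* The depth $\log(1/e_t^2)$ grows at speed $\phi$, and discounting lowers $\phi$ by about $bt^{-\alpha}$ per step, for a constant $b>0$. When the error becomes large again, a spike adds regret and reverses the sign of $\phi$. The depth therefore moves like an elastic ball under gravity $bt^{-\alpha}$.

A ball landing at time $t$ has speed at most about $bt^{1-\alpha}/(2-\alpha)$. Escape requires speed $bt^{1-\alpha}/(\alpha-1)$. The first quantity is smaller exactly when $\alpha<3/2$. A trapped ball nearly conserves its action $\phi_{\max}^3t^\alpha$, so its speed, and with it the spike height, is of order $t^{-\alpha/3}$.

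### 5.2. A Matching Upper Bound and a Dichotomy

**Theorem 5.3.** *Let $1<\alpha<3/2$. Every face run whose limit is a self-stabilizing edge point satisfies $e_t=O(t^{-\alpha/3})$. Almost every such run either converges linearly or obeys the cube-root law.*

## 6. Convergence Analysis above the Threshold

**Theorem 6.1.** *Suppose that $\bar\epsilon_t=o(t^{-1/2})$, as holds for $\alpha>3/2$ and for $\lambda_t\equiv1$. Then almost every face run with a non-degenerate limit converges linearly.*

*If moreover $\sum_t\bar\epsilon_t<\infty$, as holds for $\alpha>2$, then every face run whose limit is a self-stabilizing edge point converges linearly.*

The theorem does not assume $\rho(s^\infty)<1$. Its condition on the schedule is sharp.

**Proposition 6.2.** *Let $\alpha=3/2$, so that $\bar\epsilon_t\asymp t^{-1/2}$. For every large $T$, a nonempty open set of face states at time $T$ gives face runs that have non-degenerate limits and obey the cube-root law.*

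*Remark 6.3 (Scope).* Theorem 6.1 says nothing about degenerate limits. Its null set is measured on the face, so it does not exclude that earlier clipping sends a set of positive measure into it.

In small games there are few possible degenerate limits. Let $\omega=0$. With one mixed infoset there are none, by the proof of Lemma A.2. In a fully mixed $2\times2$ game there are at most four. Indeed, they require $\operatorname{tr}G=\det G\in\{3,4\}$ for the matrix $G(s)$ in (3), and each value gives at most two solutions $s$.

## 7. A Cold-Start Instance

Discounting is usually motivated by dominated actions, which create large early regrets. Such actions can also lead a cold start into the slow regime. Consider
$$\bar A=\begin{pmatrix}0&-2+\xi_2&-2+\xi_1-\xi_2\\0&-2-\xi_2&-2-\xi_1+\xi_2\\K&K+4&K-5\end{pmatrix}. \tag{2}$$
The parameter $K$ sets the regret mass after one iteration, and $\xi$ sets the initial deviation. Appendix D uses this family to prove the following result.

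**Theorem 7.1.** *Fix $1<\alpha<3/2$, $\mu>0$, $0<\gamma<1/3$ and the uniform reference. On a nonempty open set of $3\times3$ payoff matrices, the cold-start run obeys the cube-root law, while the undiscounted cold-start run converges linearly.*

## 8. Conclusions

A finite total discount can turn linear last-iterate convergence into the rate $t^{-\alpha/3}$, with or without optimism. At simple edge points this slowdown is robust below $\alpha=3/2$ and has measure zero above it.

The results concern one fixed regularized game under simultaneous updates. The open sets we construct are small, and we do not estimate how often practical runs enter the slow regime. Degenerate limits remain open, as does the case $\alpha=3/2$ started from time zero.

## A. Auxiliary Results

A prime denotes the next iterate, and $\Delta X=X_{t+1}-X_t$.

*Proof of Lemma 4.2.* (i) For small $y$, coordinates outside $A_I^*$ stay zero by Assumption 4.1, and those inside are not clipped. Discounting multiplies $s$ by $\lambda_t$ and leaves $y$ unchanged. It remains to expand the undiscounted step.

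Let $\Pi_I$ be the orthogonal projection onto the space $\mathcal T_I$ of zero-sum vectors supported on $A_I^*$. Let $\Sigma$ be block diagonal, with $\Sigma_I=1$ for player 0 and $\Sigma_I=-1$ for player 1. The chain rule gives
$$\nabla_{\sigma_I}F=-\Sigma_I(1-\gamma|A(I)|)\pi_Iv_I .$$
Define $J=\Sigma\nabla^2_\sigma F(\sigma^*)$ on $\bigoplus_I\mathcal T_I$. Since $\Pi_Iv_I(\sigma^*)=0$ by (F1), at $\sigma^*+u$ we have
$$\Pi_Iv_I=-\beta_I^{-1}(Ju)_I+O(|u|^2),\qquad \langle m_I,\sigma_I^*\rangle=\beta_I^{-1}\langle u_I,(Ju)_I\rangle+O(|u|^3).$$
The matrix $\Sigma J$ is symmetric. By (F2) and (F3), $\langle u,Ju\rangle\ge c|u|^2$.

On $A_I^*$, we have $m_I=X_I\Pi_Iv_I+O(|u|^2)$, where $X_I=\mathrm{Id}-\mathbf 1\sigma_I^{*\top}$. The derivative of normalization at $d=0$ is $|\sigma_I^*|^2X_I^\top/s_I$. Define
$$\Gamma(s)=\bigoplus_I\frac{|\sigma_I^*|^2}{\beta_Is_I}X_I^\top X_I\Big|_{\mathcal T_I}\succ0,\qquad G(s)=\Gamma(s)J. \tag{3}$$
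Up to $O(|y|^2)$, the step is $u'=d-\omega Gu$ and $d'=d-Gu'$. Also
$$s_I'=s_I+\beta_I^{-1}\langle u_I',(Ju')_I\rangle+O(|y|^3). \tag{4}$$

(ii) Let the run be on the face from time $t_0$, and restrict all vectors to $A_I^*$. Then $m_I^t=O(e_t)$ and $\langle m_I^t,\theta_I^t\rangle=0$, so
$$|\hat\theta_I^t|^2=\lambda_t^2|\hat\theta_I^{t-1}|^2+|m_I^t|^2-2\omega\langle m_I^t,m_I^{t-1}\rangle .$$
With $P_t=\sum_{t_0<k\le t}e_k^2$, this gives $|\hat\theta^t|^2=O(1+P_t)$. By (F2), $\sum_I\beta_Is_I^t\ge\mu\Lambda_{0,\infty}P_t$. Hence $P_t$ and $s^t$ are bounded.

Since $s^t-\lambda_ts^{t-1}=O(e_t^2)$, the masses converge. For $\omega=0$, the inequality $|\hat\theta_I^t|\ge\lambda_t|\hat\theta_I^{t-1}|$ gives $s^\infty>0$. Finally, $\hat\theta^t=\theta^t+m^t-\omega m^{t-1}$. When $s^\infty>0$, this and (F3) give
$$|y^t|=O(e_t+e_{t-1}),\qquad e_{t+1}=O(|y^t|).\qquad\square \tag{5}$$

The matrix $G$ is similar to $\tilde G=\Gamma^{1/2}J\Gamma^{1/2}$. Each eigenvalue $g$ has the form $\bar u^\top Ju$ with $u\neq0$, so $\operatorname{Re}g\ge c|g|>0$ uniformly in $s$. The corresponding eigenvalues of $M$ satisfy
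$$\zeta=1-g\quad(\omega=0),\qquad \zeta^2-(1-2g)\zeta-g=0\quad(\omega=1). \tag{6}$$
In particular, $\det M$ equals $\det(\mathrm{Id}-G)$ or $\det(-G)$, respectively.

Put $g_0=2$ and $g_1=2/3$. All roots in (6) lie in the open unit disk if $0<g<g_\omega$. The same holds for small $g$ in the sector above, where the roots are $1-g+O(g^2)$ and, for $\omega=1$, $O(g)$. At $g=g_\omega$, one root is $-1$ and has negative derivative in $g$. For $\omega=1$, the other root is $2/3$.

**Lemma A.1.** *At a simple edge point, $\langle\nabla\phi(s),s\rangle>0$.*

*Proof.* Since $G(cs)=G(s)/c$, this quantity is $2\operatorname{Re}(d\log\zeta/d\log g)$. It suffices to show that the reciprocal derivative has positive real part. For $\omega=0$, that real part is $1/2$.

For $\omega=1$, we have $g=\zeta(1-\zeta)/(2\zeta-1)$. With $z=\operatorname{Re}\zeta$, the real part is $(7-8z)/(10-8z)$. Moreover $\operatorname{Re}g$ has the sign of $(1-z)(1-2z)$, so $z<1/2$. $\square$

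**Lemma A.2.** *There is a self-stabilizing edge point $s^*$ with $\zeta(s^*)=-1$ and $\rho(cs^*)<1$ for all $c>1$.*

*Proof.* Fix a mixed infoset $I$. Take $s_I=1$ and all other masses larger than $1/\delta$. As $\delta\to0$, $\tilde G$ tends to a matrix whose only nonzero block is the symmetric positive definite matrix $\tilde G_{II}$. Its spectrum therefore splits into a group near $0$ and a group near the spectrum of that block.

The invariant subspace of the second group tends to $\mathcal T_I$, so the form $\langle\Sigma\xi,\xi\rangle$ is definite on it. As $\tilde G$ is self-adjoint for this form, these eigenvalues are real and semisimple.

Among such $s$, choose one that minimizes the multiplicity of the largest eigenvalue $g$. By upper semicontinuity that multiplicity is locally constant, so $g(s)$ is analytic. Rescale $s$ to make $g=g_\omega$. For small $\delta$, the discussion after (6) shows that this is a simple edge point and that all larger multiples are stable.

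Let $\xi$ be any unit eigenvector of $\tilde G$ for $g$. Its left eigenvector is $\Sigma\xi$, so
$$\frac{\partial g}{\partial s_{I'}}=-\frac{g\,\Sigma_{I'}|\xi_{I'}|^2}{s_{I'}\langle\Sigma\xi,\xi\rangle}.$$
Up to scale, a critical oscillation has $u'=\pm\Gamma^{1/2}\xi$. By (4), $Q_{I'}=g|\xi_{I'}|^2/\beta_{I'}$ along it. Thus $\langle\nabla\phi,Q\rangle$ is a positive multiple of
$$\sum_{I'}\frac{\Sigma_{I'}|\xi_{I'}|^4}{\beta_{I'}s_{I'}\langle\Sigma\xi,\xi\rangle}.$$
For small $\delta$, the term $I'=I$ is positive and dominates, uniformly in $\xi$. $\square$

**Lemma A.3 (Normal form).** *Near $(0,s^*)$, where $s^*$ is a simple edge point, there are analytic coordinates $(Z,V,S)$ with $|(Z,V)|\asymp|y|$ and $S=s+O(|y|^2)$. In these coordinates, a step with discount $1-\epsilon$ is*
$$\begin{aligned}Z'&=\zeta(S)Z+O(|y|\nu),\\ V'&=N(S)V+O(|y|^2+\epsilon|y|),\\ S'&=(1-\epsilon)S+B_S(Z)+O(|y|^2\nu),\end{aligned}\qquad \nu=|y|^2+\epsilon .$$
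*Here $Z\in\mathbb R^D$ or $\mathbb C^{D/2}$, $\|N\|\le\tau<1$, and the remainders are analytic. The quadratic map $B_S$ satisfies $B_S(\zeta Z)=|\zeta|^2B_S(Z)$. At edge points it is the average of $Q$ used in Section 4.*

*Proof.* First take $\epsilon=0$. Block-diagonalize $M(s)$ analytically, with an adapted norm on the stable block. Because $s'-s=O(|y|^2)$, replacing $s'$ by $s$ in a coefficient affects only terms two degrees higher.

Adding a quadratic polynomial $P_s(y)$ to $Z$ changes the quadratic part of $Z'-\zeta Z$ by $P\circ M-\zeta P$. This operator has eigenvalues $\zeta_i\zeta_j-\zeta$, where $\zeta_i,\zeta_j$ are eigenvalues of $M$. At $s^*$, a zero would require both factors to have modulus one, and then $\zeta^3=1$. So the quadratic part can be removed.

For $s$, the corresponding operator is $P\mapsto P\circ M-P$. On cubic polynomials it is invertible, because products of three critical eigenvalues are $\zeta^{\pm1}$ or $\zeta^{\pm3}$. On quadratic polynomials, its kernel at $s^*$ consists of the forms in $Z$ alone that are invariant under multiplication by $\zeta(s^*)$. It is invertible on the invariant span of the other monomials. Removing those terms leaves $B$. The removed quadratic terms telescope along critical orbits, so $B$ is the stated average.

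Finally, $(y,s)\mapsto(y,(1-\epsilon)s)$ changes $(Z,V)$ by $O(\epsilon|y|)$ and sends $S$ to $(1-\epsilon)S+O(\epsilon|y|^2)$. Composing the two maps proves the lemma. $\square$

Fix a small convex neighborhood $\mathcal U$ in this chart, and consider only large times. Let
$$\mathcal C=\{(Z,V,S)\in\mathcal U:|V|<|Z|\}.$$
By Lemma A.3, a run in $\mathcal C$ stays there as long as it stays in $\mathcal U$. A run that stays in $\mathcal U\setminus\mathcal C$ satisfies $|V'|\le\frac{1+\tau}2|V|$, so it converges linearly.

In $\mathcal C$, put
$$w=|Z|^2,\qquad \phi_t=\phi(S_t),\qquad a=\langle\nabla\phi(S),B_S(Z/|Z|)\rangle,\qquad b=\langle\nabla\phi(S),S\rangle .$$
Then $\nu_t\asymp w_t+\epsilon_{t+1}$, and Lemma A.3 gives
$$\Delta\log w=-\phi+O(\nu),\qquad \Delta\phi=aw-b\epsilon_{t+1}+O(\nu^2),\qquad \Delta S,\ \Delta a,\ \Delta b=O(\nu). \tag{7}$$
The bound on $\Delta a$ uses the invariance of $B$ and $Z'/|Z'|=(\zeta/|\zeta|)Z/|Z|+O(\nu)$. By Lemma A.1, we may assume $b\asymp1$.

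**Lemma A.4 (Volume).** *Let $\mathfrak m=|Z|^{-D}dZ\,dS$. Consider a Borel family of face runs that eventually stay in $\mathcal C$ and have $\sum_t\nu_t<\infty$. Suppose that for each $\delta>0$ there are Borel sets $\Omega_t$ such that $\limsup_t\mathfrak m(\Omega_t)\le\delta$, and every member has $(Z_t,S_t)\in\Omega_t$ on a set of times of density one. Then the family is null.*

*Proof.* The face update is rational. Its Jacobian determinant is not identically zero, since $\det M(s)\ne0$ for large $s$. Hence preimages of null sets are null. By a countable decomposition, we may assume that the runs stay in $\mathcal C$ from a common time $t_1$, with a common bound on $\sum_t\nu_t$.

The derivative of a step is close to $\operatorname{diag}(\zeta(s^*),N(s^*),\mathrm{Id})$. It therefore preserves the cone of tangent vectors with $|\dot V|\le|(\dot Z,\dot S)|$, and it shrinks $|(\dot Z,\dot S)|$ by at most a factor two there. By convexity, the same holds for differences of states.

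On each slice $V_{t_1}=\text{const}$, the map $(Z_{t_1},S_{t_1})\mapsto(Z_t,S_t)$ is thus injective. Its derivative is a product of matrices
$$\begin{pmatrix}\zeta\,\mathrm{Id}+O(\nu)&O(|y|+\nu)\\O(|y|)&\mathrm{Id}+O(\nu)\end{pmatrix}.$$
Each has determinant of modulus $|\zeta|^De^{O(\nu)}=(|Z'|/|Z|)^De^{O(\nu)}$. So the map distorts $\mathfrak m$ by a bounded factor, uniformly in $t$.

The part of the family in this slice that lands in $\Omega_t$ therefore has measure at most $C\mathfrak m(\Omega_t)$. Averaging over $t$ and applying Fatou's lemma bounds the measure of the family in the slice by $C\delta$. Let $\delta\to0$ and apply Fubini's theorem. $\square$

The radial part of $\mathfrak m$ is a multiple of $d\log w$, and $\nabla\phi\ne0$. Hence
$$\mathfrak m\{|\phi(S)|\le A_1,\ |\log w|\le A_2\}=O(A_1A_2). \tag{8}$$
Countably many charts cover the simple edge points, so null statements may be proved one chart at a time.

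## B. Proof for the Cube-Root Law

Let $1<\alpha\le3/2$, and put $q=\alpha-1$ and $p=2-\alpha$. Work in a chart around a self-stabilizing point, small enough that $a\asymp1$. Let $s^*$ be any edge point in the chart, and put $b_*=b(s^*)$. Define
$$W=aw,\qquad f=b\epsilon_{t+1},\qquad h=\log(f/W),$$
$$U=W+fh,\qquad E=\tfrac12\phi^2+U,\qquad R=\frac{\phi}{tf}.$$
Then $f\asymp t^{-\alpha}$, $\nu\asymp W+f$ and $t^{-2}=O(\nu)$. Equation (7) becomes
$$\Delta\log W=-\phi+O(\nu),\qquad \Delta\phi=W-f+O(\nu^2),\qquad \Delta\log f=-\frac\alpha t+O(\nu). \tag{9}$$
For a small chart and large $t$,
$$\tfrac12W-\tfrac32f\le\Delta\phi\le\tfrac32W-\tfrac12f. \tag{10}$$

For $k$ in a compact subset of $(0,2]$, we have $e^{-h}+kh\asymp e^{-h}+|h|+1$, because the minimum of the left side is $k(1-\log k)>0$. Consequently
$$W+kfh\asymp U\asymp W+f|h|+f. \tag{11}$$

**Lemma B.1 (Trapping).** *For every $H\in[1,2)$ there is $\delta>0$ with the following property. Suppose that $T>1/\delta$, the state at time $T$ lies in $\mathcal C$, and*
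$$|S_T-s^*|<\delta,\qquad |R_T|<\delta,\qquad T^{2q}E_T<Hb_*^2 .$$
*Then the run stays in $\mathcal C$, $\sup_{t\ge T}|R_t|<2$, and $\sum_{k\ge t}\nu_k=O(t^{-q})$. Moreover, either $E_t\asymp t^{-2\alpha/3}$ or $E_t=o(t^{-2\alpha/3})$. The first case holds if also $T^{2q}E_T>b_*^2/2$.*

*Proof.* In this proof $o(1)$ refers to $\delta\to0$, uniformly in later times. Fix $\bar R\in(\sqrt{2H},2)$. For $0\le c\le1/2$, define
$$L^c=t^{2q}\Big(E-\frac{c\,\phi h}t\Big)=t^{2q}\Big(\tfrac12\phi^2+W+(1-cR)fh\Big).$$
If $|R|\le\bar R$, then (11) gives $L^c\asymp t^{2q}E$ and $L^c\ge t^{2q}\phi^2/2$.

**Step 1: an energy identity.** Assume $|R|\le\bar R$. By (9) and (11),
$$\begin{aligned}\Delta(\phi^2/2)&=\phi(W-f)+O(\nu E),\\ \Delta W&=-\phi W+O(\nu E),\\ \Delta(fh)&=\phi f-\alpha fh/t+O(\nu E+\nu/t).\end{aligned}$$
Adding these gives $\Delta E=-\alpha fh/t+O(\nu E+\nu/t)$.

Next, $|\phi|/t\le2f$. Also $W|h|=O(\nu\log t)$: if $h\ge0$ then $Wh\le f$, and otherwise $|h|=O(\log t)$. Expanding $\Delta(\phi h)=h\Delta\phi+\phi_{t+1}\Delta h$ therefore gives
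$$\Delta\Big(\frac{\phi h}t\Big)=\frac{\phi^2-fh-Rfh}t+O\Big(\nu E+\frac{\nu\log t}t\Big).$$
Combine these identities with the change in $t^{2q}$. Replacing $fh$ by $U$ costs $O(t^{2q-1}W)$, and we obtain
$$\Delta L^c=-t^{2q-1}\Big[(c-q)\phi^2+\big(p-c-c(p-q)R\big)U\Big]+O\big(\nu L^c+\nu t^{2q-1}\log t\big). \tag{12}$$

**Step 2: no escape.** Suppose that the state is in $\mathcal C$ and $|R_t|\le\bar R$ for $T\le t\le n$. Then $\phi_t=O(t^{-q})$, so summing (10) gives $\sum_{k=t}^{n-1}\nu_k=O(t^{-q})$. In particular, $S_n=s^*+o(1)$. Summing over dyadic blocks gives, for each fixed $0\le\kappa<p$,
$$\sum_{t=T}^{n-1}(t/T)^\kappa\,\nu_t\,t^{2q-1}\log t=O(T^{-p}\log T). \tag{13}$$

For $c=q$, the bracket in (12) equals $(p-q)(1-qR)U\ge0$. Hence $L_n^q\le Hb_*^2+o(1)$. Since $n^q\phi_n=(b_*+o(1))R_n$, it follows that
$$|R_n|\le\sqrt{2H}+o(1),\qquad \nu_n=O(n^{-2q}).$$
The next step therefore stays in $\mathcal C$ and changes $R$ by $O(n^{-q})$. Thus $|R_{n+1}|\le\bar R$, and induction extends these bounds to all times.

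**Step 3: decay of $R$ when $\alpha<3/2$.** Choose $c\in(q,1/2)$ so close to $q$ that $p-c-2c(p-q)>0$. This is possible because the value at $c=q$ is $(p-q)^2$. The first term in (12) is then at most $-\kappa_0L^c/t$ for some $\kappa_0\in(0,p)$.

By (13), $L_t^c=O((t/T)^{-\kappa_0})$. Therefore $R_t=O((t/T)^{-\kappa_0/2})$ and $\sum_{t\ge T}|R_t|/t=O(1)$.

**Step 4: the exact rate.** Take $c=\alpha/3$ and $\kappa=2(p-q)/3<p$. Then $c-q=\kappa/2$ and $p-c=\kappa$. By (12), $Y_t=(t/T)^\kappa L_t^c$ satisfies
$$Y_{t+1}=\big(1+O(\nu_t+\kappa|R_t|/t)\big)Y_t+O\big((t/T)^\kappa\nu_tt^{2q-1}\log t\big).$$
The multiplicative errors are small and have bounded sum, by Step 3 or because $\kappa=0$. The additive errors sum to $o(1)$ by (13).

So $Y_t$ has a finite limit, which is at least $c'Y_T-o(1)$ for a constant $c'>0$. Since $2q+\kappa=2\alpha/3$, the lemma follows. $\square$

**Lemma B.2.** *A run in the first case of Lemma B.1 obeys the cube-root law.*

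*Proof.* By (11), $W=O(t^{-2\alpha/3})$. We show that $\phi$ changes sign infinitely often. It cannot be eventually nonpositive, since (9) would then keep $W$ away from zero.

Suppose that $\phi$ is eventually positive. Then $W_t\le CW_k$ for large $k\le t$. Averaging over $k\in[t/2,t]$ gives $W_t=O(t^{-\alpha})$. Thus $W=o(E)$, $h\ge-C$ and $\Delta\phi=O(t^{-\alpha})$.

At each large $t$, it follows that $h_t\ge ct^{\alpha/3}$ or $\phi_t\ge ct^{-\alpha/3}$. In the latter case, $\phi\ge ct^{-\alpha/3}/2$ during the preceding $c't^{2\alpha/3}\le t/2$ steps. By (9), $h_t$ is again at least of order $t^{\alpha/3}$.

Hence $W=o(f)$. Summing $\Delta\phi$ to infinity gives $\phi_t\sim b_*t^{-q}/q$, so $R_t\to1/q\ge2$. This contradicts Lemma B.1.

At a sign change, $|\phi_t|=O(\nu_t)=O(E_t)$, so $\phi_t^2=o(E_t)$. There are two kinds of sign change, and both occur infinitely often.

- If $\phi_t\le0<\phi_{t+1}$, then (10) gives $W\ge f/3$. So $fh\le f\log3=o(E)$, and $W\ge(1-o(1))E$.
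- If $\phi_t>0\ge\phi_{t+1}$, then $W\le3f=o(E)$. So $fh\sim E$, and $h\asymp t^{\alpha/3}$.

Since $|y|\asymp\sqrt W$, equation (5) converts these estimates into the cube-root law. $\square$

*Proof of Theorem 5.1.* Take $s^*$ from Lemma A.2. For large $T$, put $\bar s^t=s^*/\Lambda_{t,T}$. These are the masses of the run with $y\equiv0$ that reaches the edge at time $T$. Fix $t_0\ge3$, independently of $T$, so that the points $(0,\bar s^t)$ with $t_0\le t\le T$ lie in a compact subset of $\mathcal U$. Since $b>0$, we have $\phi(\bar s^t)\ge0$ there.

**Entering the trap.** Let $y^c$ be a unit eigenvector of $M(\bar s^{t_0})$ for $\zeta(\bar s^{t_0})$. Fix $j\ge3$, and suppose that, as $T\to\infty$,
$$y^{t_0}=T^{-j}(y^c+o(1)),\qquad s^{t_0}=\bar s^{t_0}+O(T^{-3}). \tag{14}$$
This state lies in $\mathcal C$, with $w_{t_0}\asymp T^{-2j}$.

As long as $w\le T^{-4}$ and $t\le T$, the relation $S'=\lambda S+O(w)$ gives $S_t=\bar s^t+O(T^{-3})$. Then (7) gives $w_{t+1}\le Cw_{t_0}\le T^{-4}$. By induction, both estimates hold through time $T$. In particular, $S_T\to s^*$ and $R_T\to0$.

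Moreover $\phi(\bar s^t)=b_*\sum_{k=t+1}^T\epsilon_k+O(t^{-2q})$, so
$$h_T=\sum_{t=t_0}^{T-1}\phi(\bar s^t)+O(\log T)=\Big(\frac{b_*}p+o(1)\Big)T^p .$$
Therefore $T^{2q}E_T\to b_*^2/p$. Since $1<\alpha<3/2$, we have $1<1/p<2$. For large $T$, Lemmas B.1 and B.2 give the cube-root law.

**Choosing the initialization.** Start on the face at $(y^0,\bar s^0)$. Then
$$y^{t_0}=\mathsf M_Ty^0+O(|y^0|^2),\qquad s^{t_0}=\bar s^{t_0}+O(|y^0|^2),$$
where $\mathsf M_T=M(\bar s^{t_0})\cdots M(\bar s^1)$.

By (3) and (6), $\det\mathsf M_T$ is a fixed nonzero polynomial evaluated at $\Lambda_{0,T}$. Since $\Lambda_{0,T}-\Lambda_{0,\infty}\asymp T^{-q}$, we have $\|\mathsf M_T^{-1}\|\le T^C$ for large $T$. Taking $j>2C+3$ and $y^0=T^{-j}\mathsf M_T^{-1}y^c$ gives (14).

**Openness.** Fix a large $T$. By Assumption 4.1, every initialization close to the one constructed lies on the face after one step. Its state at time $T$ varies continuously, and the hypotheses of Lemma B.1 are strict. So the cube-root law holds on a neighborhood.

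**The undiscounted run.** As $T\to\infty$, the constructed initializations tend to $(0,s^*/\Lambda_{0,\infty})$, where $\rho<1$. Near that point, the undiscounted step contracts $y$ in an adapted norm and moves $s$ by $O(|y|^2)$. Nearby undiscounted runs therefore stay nearby and converge linearly. $\square$

*Proof of Theorem 5.3.* Take $s^*=s^\infty$. A run that does not converge linearly eventually stays in $\mathcal C$. By Lemma 4.2, it has $\sum_t\nu_t<\infty$ and $\phi_t\to0$. As before, $\phi$ is not eventually nonpositive. Two cases remain.

**Case 1: $\phi$ is eventually positive.** Summing (10) gives $\sum_{k\ge t}w_k=O(t^{-q})$. Also $w_k\le Cw_t$ for $k\ge t$, so $w_t=O(t^{-\alpha})$. Hence $e_t=O(t^{-\alpha/2})$.

These runs form a null family. Indeed, $s^\infty=\Lambda_{t,\infty}S_t+O(\sum_{k\ge t}w_k)$, and
$$\sum_{k\ge t}w_k\le C\sum_{k\ge1}\min(w_t,k^{-\alpha})=O(w_t^{q/\alpha}).$$
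Since $\phi(s^\infty)=0$, each such run eventually lies in
$$\Omega_t=\{w\le1/t,\ \ |\phi(\Lambda_{t,\infty}S)|\le w^{q/2}\}.$$
We have $\mathfrak m(\Omega_t)=O(t^{-q/2})$, so Lemma A.4 applies.

**Case 2: $\phi_T>0\ge\phi_{T+1}$ for infinitely many $T$.** At these times, (10) gives $W_T=O(f_T)$ and $\phi_T=O(f_T)$. Thus $R_T\to0$.

By (9), $\Delta\phi_k\ge-(b_*+o(1))k^{-\alpha}$ as $k\to\infty$. So $\phi_t\le\sum_{k=t}^T(b_*+o(1))k^{-\alpha}$ for large $t\le T$. Summing again yields $h_T\le(b_*/p+o(1))T^p$, and hence
$$T^{2q}E_T\le(1/p+o(1))b_*^2 .$$
Lemma B.1 applies and gives $e_t=O(t^{-\alpha/3})$. In its first case, the cube-root law holds. In its second case, (11) gives $\phi_t=o(t^{-\alpha/3})$ and $|\log w_t|=o(t^{\alpha/3})$. Such runs are null by (8) and Lemma A.4. $\square$

*Proof of Proposition 6.2.* Take $s^*$ from Lemma A.2. At time $T$, choose $S=s^*$, $V=0$ and $h=b_*\sqrt T$. Then $R_T=0$ and $TE_T\to b_*^2$. For large $T$, Lemmas B.1 and B.2 apply on a neighborhood of this state. The limits are edge points in the chart, so they are simple. $\square$

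## C. Proof for the Linear Convergence

*Proof of Theorem 6.1.* By Lemma 4.2, $(y^t,s^t)\to(0,s^\infty)$. If $\rho(s^\infty)<1$, then $y$ eventually contracts in an adapted norm, and convergence is linear.

Suppose that $\rho(s^\infty)>1$. Near the limit, and at large times, the derivative of a step is close to $\operatorname{diag}(M(s^\infty),\mathrm{Id})$. Split off the subspace of eigenvalues of modulus greater than one. In adapted norms, a difference of states dominated by its component in this subspace remains so dominated and grows geometrically.

Two runs that stay near the limit therefore cannot differ in that component alone. By Fubini's theorem, a countable cover, and the pullback argument of Lemma A.4, these runs are null.

It remains to consider runs that converge to a simple edge point but not linearly. They stay in $\mathcal C$ from some time $t_1$, with $\sum_t\nu_t<\infty$ and $\phi_t\to0$. We use (7) with no assumption on the sign of $a$. Constants may depend on the run.

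Suppose that $\phi_t>0$, and let $n>t$ be the first time with $\phi_n\le\phi_t/2$. For $t\le k<n$, we have $w_k\le Cw_te^{-(k-t)\phi_t/2}$. Therefore
$$\frac{\phi_t}2\le C\sum_{k=t}^{n-1}(w_k+\epsilon_{k+1})\le C\Big(\frac{w_t}{\phi_t}+\bar\epsilon_t\Big).$$
It follows that $\max(\phi_t,0)\le C(\sqrt{w_t}+\bar\epsilon_t)$ for all $t\ge t_1$.

Since $\sum_tw_t<\infty$, Cauchy–Schwarz applied to tails gives $\sum_{t\le n}\sqrt{w_t}=o(\sqrt n)$. By hypothesis, $\sum_{t\le n}\bar\epsilon_t=o(\sqrt n)$. So the positive parts of $\phi_t$ sum to $o(\sqrt n)$. On the other hand,
$$\sum_{t=t_1}^{n-1}\phi_t=\log(w_{t_1}/w_n)+O(1)$$
is bounded below. Consequently
$$\sum_{t=t_1}^n|\phi_t|=o(\sqrt n),\qquad |\log w_n|=o(\sqrt n).$$

For every $\delta>0$, the run therefore lies in
$$\{|\phi|\le\delta t^{-1/2},\ \ |\log w|\le t^{1/2}\}$$
on a set of times of density one. By (8), these sets have measure $O(\delta)$. Lemma A.4 shows that the family is null.

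For the second assertion, self-stabilization and (7) give $\Delta\phi\ge-C\epsilon_{t+1}$. Hence $\phi_t\le C\bar\epsilon_t$. If $\sum_t\bar\epsilon_t<\infty$, then (7) bounds $\log w_t$ from below, contradicting $w_t\to0$. So the run cannot stay in $\mathcal C$, and it converges linearly. $\square$

## D. Proof for the Cold-Start Instance

*Proof of Theorem 7.1.* Let $P=(1-3\gamma)\mathrm{Id}+\gamma\mathbf 1\mathbf 1^\top$, so that $\hat x_i=P\sigma_i$. With $\bar A$ from (2), take
$$\boldsymbol A=\mu(1-3\gamma)^2P^{-1}\bar AP^{-1}.$$
Up to a common positive factor, which does not affect cold-start strategies, the regrets are those of the row loss $\bar A\sigma_1+\sigma_0$ and the column gain $\bar A^\top\sigma_0-\sigma_1$.

For $K>1/2$, the equilibrium is $\sigma_0^*=(\frac12,\frac12,0)$ and $\sigma_1^*=(1,0,0)$. Its row losses are $(\frac12,\frac12,K)$ and its column gains are $(-1,-2,-2)$, so Assumption 4.1 holds. The face dynamics do not depend on $K$ or $\xi$, and $G(s)=1/(2s)$. The edge point is $s^*=1/(2g_\omega)\ge1/4$, and it is self-stabilizing by Lemma A.2.

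Choose $K$ so that $(K+1)/3=\bar s^1=s^*/\Lambda_{1,T}$. We have
$$1/\Lambda_{1,\infty}\ge1+\sum_{t\ge2}t^{-3/2}>2,$$
so $K$ tends to a limit above $1/2$ as $T\to\infty$.

In iteration 1, both players are uniform. Their regrets are
$$m_0^1=\tfrac13(K+1-\xi_1,\ K+1+\xi_1,\ -2K-2),\qquad m_1^1=(1,1,-2).$$
In iteration 2, both play $(\frac12,\frac12,0)+O(|\xi|)$. The third row regret is negative, and $m_1^2=(1,-1,-\frac12)+O(|\xi|)$. Because $\lambda_2<1$, for small $\xi$ the column player uses only the first action in iteration 3. The state at time 3 lies on the face.

For a vector $z$ of the row player, write $\partial z=z(1)-z(2)$. Direct calculation gives
$$\partial m_0^2=-\xi_2+\frac{\xi_1}{K+1},\qquad \partial\hat\theta_0^2=-\tfrac23\lambda_2\xi_1+\partial m_0^2 .$$
Also $m_0^2(1)+m_0^2(2)=O(|\xi|^2)$, and the row mass at time 2 is $\bar s^2+O(|\xi|^2)$.

The linear map $\xi\mapsto(\partial\hat\theta_0^2,\partial m_0^2)$ has a bounded inverse. On the face, $\partial m_0=-\partial\sigma_0$. Hence, up to $O(|\xi|^2)$, iteration 3 proceeds as from a face state $(y,\bar s^2)$. Any small $y$ can be prescribed in this way, with $|\xi|=O(|y|)$.

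The initialization argument of Theorem 5.1, started at time 2, now gives (14). For large $T$, the cold-start run satisfies the strict hypotheses of Lemma B.1, including the lower energy bound.

The eigenvalue $-1$ is algebraically simple here, and the equilibrium is strictly complementary. So the equilibrium, the edge point and the chart depend analytically on all nine payoffs. The constants of Lemma B.1 are therefore locally uniform in the payoffs. The state at time $T$ is continuous in them, so the cube-root law holds on an open set of matrices.

Without discounting, the cold-start run on these matrices reaches the face close to $y=0$ and $s=(K+1)/3$. This mass exceeds $s^*$ by a fixed amount, so $\rho(s)<1$ and the run converges linearly. $\square$
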